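# Local subproblems determine the minimax $L_p$ risk, up to logarithms, in convex linear problems of polynomial entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan's cubical method bounds the risk of estimating a whole function from below by adding up local two-point subproblems. We allow a local subproblem to have any finite number of points, and we prove a converse. Suppose that the class is convex, that the sampling density and the target are affine in the parameter, and that the set of targets has polynomial metric entropy. Then the best lower bound of this form is within a factor $O(\log^2 n)$ of the minimax $L_p$ risk, for $1<p<\infty$. For $p=1$ and uniformly bounded targets the factor is $O(\log^3 n)$. Under the same assumptions, Fan's cubes can miss the risk by a power of $n$.

The converse also holds in bounded Gaussian regression. It applies to deconvolution of Hölder densities under every error distribution, with the loss taken over a bounded interval. When the error is a sum of two or more independent uniform variables on $[0,1]$, we compute the minimax exponent for all finite $p\ge1$ and find that it changes at a critical value of $p$.

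---

*Abbreviated title.* A converse for local subproblems.

*AMS subject classification.* Primary 62C20. Secondary 62G05, 62G20.

*Key words and phrases.* Cubical lower bound, Fano's inequality, convex models, global rates of convergence, inverse problems, deconvolution.

## 1 Introduction

Many nonparametric problems ask for a whole function $Tf$, given a sample $Y_1,\dots,Y_n$ from a law $P_f$ with $f\in\mathcal F$. Let $w$ be a nonnegative integrable weight and let $1\le p<\infty$. The loss and the minimax risk are
$$
\|u\|=\Big(\int_a^b|u(x)|^pw(x)\,dx\Big)^{1/p},\qquad
R_n=\inf_{\hat T}\sup_{f\in\mathcal F}\big(E_f\|\hat T-Tf\|^p\big)^{1/p}. \tag{1.1}
$$

Which subproblems are as hard as the full problem? For a real linear functional on a convex class of densities, Donoho and Liu (1991) showed that two points suffice. For a whole function they do not. Fan (1989, Theorem 1) therefore placed a two-point subproblem at each location and added the contributions. His theorem is one-sided: whether it gives the right rate has to be decided in each problem by constructing an estimator.

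We obtain a two-sided theorem in two steps.

1. We allow a local subproblem to consist of $M$ points within Kullback–Leibler divergence of order $(\log M)/n$ of a common centre. This is a routine combination of the arguments of Fan, Assouad (1983) and Khas'minskii (1978).
2. We show that in convex linear problems such subproblems account for nearly all of the risk. This is the new result.

Let $\Delta_j(n)$ be the largest separation of the targets in a subproblem with $2^{2^j}$ points. Suppose that $\mathcal F$ is convex, $P_f$ and $Tf$ are affine, the model is dominated, $T\mathcal F$ is totally bounded, and $1<p<\infty$. We prove that, for every $n$,
$$
\frac1{120}\sup_j\Delta_j(n)\ \le\ R_n\ \le\ C_p\Big(\sum_{j\ge0}\sqrt{\Delta_j(n)}\Big)^2. \tag{1.2}
$$
The two sides have the same order when the terms decay geometrically on both sides of the largest one. Under polynomial entropy only $O(\log n)$ terms are needed. No relation between the loss and the statistical distance is assumed.

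The closest earlier converses have different scopes. Those of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) concern real functionals. The entropy characterizations of Le Cam (1973), Birgé (1983), Yang and Barron (1999) and Neykov (2023) concern losses comparable to the statistical distance, which excludes ill-posed problems. Juditsky and Nemirovski (2020) prove near-optimality in Gaussian inverse problems for classes with a quadratic or spectral description. I know of no earlier converse for an arbitrary convex class and an arbitrary linear target in $L_p$. The estimator behind (1.2) comes from a minimax theorem, and no efficient algorithm is claimed.

Section 2 proves the lower bound and its converse. Section 3 treats density estimation and regression, and Section 4 treats deconvolution. The remaining proofs are in Section 5.

## 2 The lower bound and its converse

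The laws $P_f$ are assumed to be dominated by a $\sigma$-finite measure. We write $K(P,Q)=\int\log(dP/dQ)\,dP$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(d)}$ be seminorms with $\sum_i\|u\|_{(i)}^p\le\|u\|^p$. The main example is the norm (1.1) restricted to $d$ disjoint cells.

**Theorem 1.** *Let $f_\theta\in\mathcal F$ for $\theta\in\prod_{i\le d}\{1,\dots,m_i\}$, where $m_i\ge2$. Suppose that, whenever all coordinates except the $i$th are fixed, the $m_i$ resulting targets are at least $\delta_i$ apart in $\|\cdot\|_{(i)}$, and some law $Q$ satisfies $K(P_{f_\theta},Q)\le(\log m_i)/(8n)$ for all $m_i$ of them. Then*
$$
R_n^p\ge\frac15\sum_{i=1}^d(\delta_i/2)^p. \tag{2.1}
$$

**Proof.** Give $\theta$ the uniform prior, and condition on all coordinates except the $i$th. Guess $\theta_i$ by the target nearest to $\hat T$ in $\|\cdot\|_{(i)}$. A wrong guess implies $\|\hat T-Tf_\theta\|_{(i)}\ge\delta_i/2$.

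If $m_i\ge3$, Fano's inequality bounds the probability of a wrong guess below by $1-1/8-\log2/\log3>1/5$. If $m_i=2$, Pinsker's inequality puts the two sample laws within total variation $2\sqrt{(\log2)/16}<1/2$, so this probability exceeds $1/4$. Sum over $i$. ∎

Take $m_i=2$ and use $K\le\chi^2$. For convex $\mathcal F$ and affine $T$ this gives Fan's Theorem 1, apart from the value of the constant. A large constant in his condition (2.4) is handled by shrinking the cube.

From now on **$\mathcal F$ is convex, $T$ is affine, and $T\mathcal F$ is totally bounded**. For a finitely supported prior $\pi$, let $f_\pi$ be its mean and let $P_\pi=\sum_f\pi(f)P_f$. We assume that, for some $A\ge1$,
$$
K(P_{f_0+t(f-f_0)},P_{f_0})\le tK(P_f,P_{f_0}),\qquad 0<t\le1, \tag{2.2}
$$
$$
K(P_{f_\pi},P_{f_{\pi'}})\le A\,K(P_\pi,P_{\pi'}), \tag{2.3}
$$
for all $f,f_0\in\mathcal F$ and all such priors $\pi,\pi'$. If $f\mapsto P_f$ is affine, both conditions hold with $A=1$.

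Put $M_j=2^{2^j}$ for $j\ge0$. For real $\nu>0$, define
$$
\Delta_j(\nu)=\sup\Big\{\min_{1\le i<i'\le M_j}\|Tf_i-Tf_{i'}\|:\ f_0,\dots,f_{M_j}\in\mathcal F,\ \max_iK(P_{f_i},P_{f_0})\le\frac{2^j}{\nu}\Big\}. \tag{2.4}
$$
Let $\Delta(\nu)=\sup_j\Delta_j(\nu)$. Let $\eta_j$ be the supremum in (2.4) without the constraint on $K$, so that $\Delta_j\le\eta_j\to0$. Shrinking the $f_i$ towards $f_0$ and using (2.2) gives
$$
\Delta_j(\nu/\lambda)\le\lambda\Delta_j(\nu),\qquad\lambda\ge1. \tag{2.5}
$$

**Theorem 2.** *Under these assumptions, for $1<p<\infty$, $n\ge1$ and $J\ge0$,*
$$
\frac{\Delta(n)}{120}\le R_n\le C_pA\,S,\qquad S=\eta_J+\Big(\sum_{j=0}^J\sqrt{\Delta_j(n)}\Big)^2. \tag{2.6}
$$
*The constant $C_p$ depends only on $p$, and $C_p\le C/(p-1)$ for $p\le2$. The lower bound is an instance of Theorem 1 and holds also for $p=1$.*

Letting $J\to\infty$ gives (1.2).

For the upper bound, we give a Bayesian statistician a hint that locates the target accurately. Further observations can reveal no more about the hint than its entropy. So at some time the posterior means for the different values of the hint form a subproblem like those in (2.4). We can then shorten the hint by half, at a cost of order $\Delta_j$, and repeat until no hint is left. The costs add up when they are measured through a convex function.

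**Lemma 1.** *Let $\Theta$ have a finitely supported prior on $\mathcal F$, and let $Y_1,Y_2,\dots$ be i.i.d. from $P_\Theta$ given $\Theta$. Write $Y^t=(Y_1,\dots,Y_t)$. Let $\Phi$ be convex and $L$-Lipschitz on the convex hull of the values of $T\Theta$. Then, for $0<\gamma\le1$ and $N=\lfloor\gamma n\rfloor$,*
$$
E\,\Phi(T\Theta)-E\,\Phi\big(E[T\Theta\mid Y^N]\big)\le16ALS/\gamma. \tag{2.7}
$$

**Proof.** A *hint at time $t$* is a countably valued function $V$ of $(\Theta,Y^t)$. Its *size* is the conditional entropy $H(V\mid Y^t)$, in bits. For $s\ge t$, let $\pi_s$ and $\pi_s^V$ be the posteriors given $Y^s$ and given $(V,Y^s)$. Let $f_s,f_s^V\in\mathcal F$ be their means, and put
$$
G(V,s)=E\,\Phi(Tf_s^V).
$$
By Jensen's inequality, $G(V,s)$ is nondecreasing in $s$.

Suppose that $V'$ is a function of $(V,Y^s)$ and $z$ is a function of $(V',Y^s)$. Then $Tf_s^{V'}=E[Tf_s^V\mid V',Y^s]$, so $E\|Tf_s^{V'}-z\|\le E\|Tf_s^V-z\|$. Hence
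$$
G(V',s)\ge G(V,s)-2L\,E\|Tf_s^V-z\|. \tag{2.8}
$$

*The first hint.* A maximal subset of $T\mathcal F$ with mutual distances greater than $\eta_J$ has fewer than $M_J$ points. Let $V$ be the index of the point nearest to $T\Theta$. This is a hint at time $0$, of size at most $2^J$. Applying (2.8) to the passage from $\Theta$ to $V$ gives
$$
G(V,0)\ge E\,\Phi(T\Theta)-2L\eta_J.
$$

*Shortening the hint.* Fix $\nu_0,\dots,\nu_J>0$. We perform the following step for $j=J,J-1,\dots,0$. Its input is a hint $V$ at a deterministic time $t$, of size at most $2^{j+2}$.

For $s\ge t$, the law of $Y_{s+1}$ given $(V,Y^s)$ is $P_{\pi_s^V}$. Let $N_j=\lceil4A\nu_j\rceil$. The chain rule for mutual information gives
$$
\sum_{s=t}^{t+N_j-1}E\,K(P_{\pi_s^V},P_{\pi_s})=I(V;Y_{t+1},\dots,Y_{t+N_j}\mid Y^t)\le2^{j+2}.
$$
So there is a deterministic $s\in[t,t+N_j-1]$ at which $U=A\,K(P_{\pi_s^V},P_{\pi_s})$ satisfies $EU\le2^j/\nu_j$. Define
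$$
\lambda=\max\{1,\lceil\nu_jU/2^j\rceil\},\qquad\tilde f=f_s+(f_s^V-f_s)/\lambda\in\mathcal F.
$$
Then $E\lambda\le2$. By (2.2) and (2.3),
$$
K(P_{\tilde f},P_{f_s})\le2^j/\nu_j. \tag{2.9}
$$

Suppose first that $j\ge1$. Given $Y^s$, the centre $f_s$ is fixed and $\tilde f$ has finitely many possible values. From their targets select, greedily in a fixed order, a maximal family $z_1,z_2,\dots$ with mutual distances greater than $\Delta_j(\nu_j)$. This family depends only on $Y^s$. By (2.4) and (2.9), it has fewer than $M_j$ members.

Let $\iota$ be the first index with $\|T\tilde f-z_\iota\|\le\Delta_j(\nu_j)$, and set
$$
V'=(\iota,\lambda),\qquad z=Tf_s+\lambda(z_\iota-Tf_s).
$$
Then $\|Tf_s^V-z\|\le\lambda\Delta_j(\nu_j)$. Comparison with the probabilities $2^{-i}$, $i\ge1$, shows that $H(\lambda)\le E\lambda\le2$ bits. Thus $V'$ is a hint at time $s$, of size at most $2^j+2\le2^{j+1}$. This is what step $j-1$ requires.

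If $j=0$, take $V'$ constant and $z=Tf_s$. The pair $\tilde f,f_s$ is admissible in (2.4), so again $\|Tf_s^V-z\|\le\lambda\Delta_0(\nu_0)$.

*Adding the costs.* By (2.8), step $j$ lowers $G$ by at most $4L\Delta_j(\nu_j)$. It advances time by at most $N_j-1\le4A\nu_j$. Choose
$$
\nu_j=\frac{\gamma n}{4A}\cdot\frac{\sqrt{\Delta_j(n)}}{\sum_{i\le J}\sqrt{\Delta_i(n)}}.
$$
If $\Delta_j(n)=0$, take $\nu_j=1/(4A)$ instead. That step takes no time and, by (2.5), costs nothing.

The final time is an integer at most $\gamma n$, and the final hint is constant. By (2.5), the total cost is at most
$$
2L\eta_J+\frac{16AL}{\gamma}\Big(\sum_{j\le J}\sqrt{\Delta_j(n)}\Big)^2.
$$
Since $G$ is nondecreasing in time, (2.7) follows. ∎

**Proof of Theorem 2.** Theorem 1 with $d=1$ gives $R_n\ge\Delta_j(12n)/10$. The lower bound follows from (2.5).

For the upper bound we may assume $S>0$, since otherwise any positive number can be used in its place. We may also use randomized estimators, because averaging over the randomization does not increase a convex loss.

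Put $r=\max(p,2)$ and $\kappa=\min(p-1,1)$. Clarkson's inequality for $p\ge2$, and the 2-uniform convexity of $L_p$ for $1<p\le2$ (Ball, Carlen and Lieb (1994)), state that
$$
\frac{\|x\|^r+\|y\|^r}{2}\ge\Big\|\frac{x+y}2\Big\|^r+\kappa\Big\|\frac{x-y}2\Big\|^r. \tag{2.10}
$$

*One scale.* Let $D_0=2^{6r+6}rAS/\kappa$ and $D\ge D_0$. Let $\mathcal F'\subset\mathcal F$ be nonempty and convex, with $\operatorname{diam}T\mathcal F'\le D$. Fix $x_0\in T\mathcal F'$.

For a finitely supported prior on $\mathcal F'$, apply Lemma 1 with
$$
\Phi(x)=\|x-x_0\|^r,\qquad L=rD^{r-1},\qquad\gamma=D_0/D.
$$
Let $Z=E[T\Theta\mid Y^N]$. Use (2.10) with $x=T\Theta-x_0$ and $y=Z-x_0$. Jensen's inequality gives $E\|(x+y)/2\|^r\ge E\|y\|^r$, so
$$
\kappa2^{1-r}E\|T\Theta-Z\|^r\le E\,\Phi(T\Theta)-E\,\Phi(Z)\le16rAS\,D^r/D_0.
$$
By Markov's inequality, $P(\|T\Theta-Z\|>D/32)\le1/8$. Round $Z$ to a fixed finite $D/32$-net in $T\mathcal F'$. The resulting rule has error greater than $D/16$ with probability at most $1/8$ under the prior.

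In a dominated model, the randomized rules with values in this net form a convex weak-star compact set. Each error probability is affine and continuous on that set. The minimax theorem (Sion (1958)) therefore gives a single rule, using $\lfloor nD_0/D\rfloor$ observations, such that
$$
\sup_{f\in\mathcal F'}P_f(\|\hat T-Tf\|>D/16)\le1/8.
$$

Run this rule independently on $u$ samples. Select an output $\hat z$ that has more than half of the outputs within distance $D/8$, or the first output if there is none. By Hoeffding's inequality, with probability at least $1-e^{-u/4}$ more than half of the outputs are within $D/16$ of $Tf$. In that event $\|\hat z-Tf\|\le3D/16$. Hence the class
$$
\mathcal F''=\{f'\in\mathcal F':\|Tf'-\hat z\|\le D/4\}
$$
contains the true $f\in\mathcal F'$ with probability at least $1-e^{-u/4}$. It is always nonempty and convex, and $\operatorname{diam}T\mathcal F''\le D/2$.

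*All scales.* Let $u_i=\lceil4(p+1)i\rceil$ and $D_*=D_0\sum_{i\ge1}u_i2^{-i}$. Choose $i_0\ge1$ with $2^{i_0}D_*\ge\operatorname{diam}T\mathcal F$. Starting from $\mathcal F$, apply the reduction above for $i=i_0,\dots,1$, with $D=2^iD_*$, $u=u_i$ and fresh observations each time. The number of observations used is at most
$$
\sum_i u_i\,\frac{nD_0}{2^iD_*}\le n.
$$
Output the target of any member of the last class. Only finitely many classes can occur, so the estimator is measurable.

If $f$ is never discarded, the error is at most $D_*$. If $f$ is discarded at stage $i$, the error is at most $2^iD_*$. Therefore
$$
E_f\|\hat T-Tf\|^p\le D_*^p\Big(1+\sum_{i\ge1}2^{ip}e^{-(p+1)i}\Big)\le2D_*^p.
$$
This proves (2.6), with the stated dependence on $p$. ∎

We say that $T\mathcal F$ has *polynomial entropy* if $\eta_j\le C_02^{-\tau j}$ for some $C_0,\tau>0$. Equivalently, the logarithm of its $\epsilon$-covering number is $O(\epsilon^{-1/\tau})$.

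**Corollary 1.** *Suppose in addition that $T\mathcal F$ has polynomial entropy. For $1<p<\infty$ and $n\ge3$,*
$$
\Delta(n)/120\le R_n\le C(\log n)^2\Delta(n), \tag{2.11}
$$
*where $C$ depends only on $p,A,C_0,\tau$ and $\eta_0$. If $p=1$ and the functions $Tf$ are uniformly bounded, the same holds with $(\log n)^3$. The constant then depends also on the uniform bound and on $\int w$.*

The next two remarks are proved in Section 5. In both, $p=2$, $w=1$ on $[0,1]$, and the sample comes from the density $f=1+\sum_{i\ge1}\theta_ie_i$, where $e_i(x)=\sqrt2\cos(\pi ix)$. Both examples satisfy the assumptions of Corollary 1.

**Remark 2.1.** Fan's theorem has no converse of this kind. Let $Tf=f$, and let $\mathcal F$ be defined by $\sum_i|\theta_i|\log^{1/4}(i+2)\le1/4$. Theorem 1 gives $R_n\ge cn^{-1/6}$. Fan's bound is $O(n^{-1/4})$ on every affine cube in $\mathcal F$ whose edges have $\chi^2$-distance $O(1/n)$.

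**Remark 2.2.** Some power of $\log n$ is needed in (2.11). Let $\mathcal F$ be defined by $\sum_i|\theta_i|\le1/4$, and let $Tf=\sum_ii^{-1/2}\theta_ie_i$. Then $R_n\ge c\sqrt{\log n}\,\Delta(n)$. I do not know the best power in (2.11).

**Remark 2.3.** Several tools in the proof are borrowed. Choosing a good time by the chain rule is used by Yang and Barron (1999), and in correlation rounding (Raghavendra and Tan (2012)). The use of (2.10) for conditional means goes back to Pisier (1975). The majority selection is due to Nemirovski and Yudin (1983), and successive reduction of the diameter is used by Neykov (2023). The levels $2^{2^j}$ are those of chaining. The new ingredient is the repeated shortening of the hint in Lemma 1.

## 3 Applications to density estimation and regression

### 3.1 Density estimation

Let $\mathcal F$ be a convex class of densities. Suppose that each draw from $f$ passes through a known Markov kernel before it is observed, and that the observed laws are dominated. This includes direct sampling, mixtures, grouping, and censoring with a known censoring law. Since $P_f$ is affine in $f$, conditions (2.2) and (2.3) hold with $A=1$. No bounds on the densities or their ratios are needed.

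Two classical results are extreme cases of (1.2).

Suppose that $T\mathcal F$ has finite dimension $d$. By (2.5), the targets in (2.4) lie within $2^j\Delta_0(n)$ of $Tf_0$. A volume comparison gives $\Delta_j(n)\le2^{j+2}M_j^{-1/d}\Delta_0(n)$. Thus $R_n\asymp\Delta_0(n)$, which is the two-point principle of Donoho and Liu.

Suppose instead that $\|Tf-Tf_0\|^2\le CK(P_f,P_{f_0})$ and $\eta_j\le C2^{-\tau j}$. Then $\Delta_j(n)\le C\min\{(2^j/n)^{1/2},2^{-\tau j}\}$. Now (1.2) gives the Le Cam–Birgé bound $R_n\le Cn^{-\tau/(2\tau+1)}$, with no logarithm.

### 3.2 Nonparametric regression

Suppose that we observe i.i.d. copies of $(X,Y)$, where
$$
Y=(\mathcal Lf)(X)+\sigma\xi. \tag{3.1}
$$
Here $\mathcal L$ is a known linear operator, $X$ has an arbitrary known law $P_X$, $\sigma>0$ is known, and $\xi$ is standard normal and independent of $X$. The law $P_f$ is no longer affine in $f$.

**Theorem 3.** *In model (3.1), suppose that $|\mathcal Lf|\le B_0$ for all $f\in\mathcal F$. Then (2.2) and (2.3) hold with $A=2(1+B_0^2/\sigma^2)$. Hence Theorem 2 and Corollary 1 apply, under their assumptions on $\mathcal F$ and $T$.*

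**Proof.** We have $K(P_f,P_{f'})=\int(\mathcal Lf-\mathcal Lf')^2dP_X/(2\sigma^2)$, which gives (2.2). Let $g_x$ and $g_x'$ be the conditional densities of $Y$ given $X=x$ under $P_\pi$ and $P_{\pi'}$. By the Cauchy–Schwarz inequality,
$$
(\mathcal Lf_\pi-\mathcal Lf_{\pi'})^2(x)\le\int y^2\big(\sqrt{g_x}+\sqrt{g_x'}\big)^2dy\int\big(\sqrt{g_x}-\sqrt{g_x'}\big)^2dy\le4(B_0^2+\sigma^2)K(g_x,g_x').
$$
Integrating with respect to $P_X$ gives (2.3). ∎

## 4 Global rates for deconvolution

### 4.1 Introduction

Let $Y=X+\varepsilon$, where $X$ has density $f$ and $\varepsilon$ is independent of $X$ with known law. We use Fan's class
$$
\mathcal F_{m,\alpha,B}=\{f\text{ a density on }\mathbb R:\ |f^{(m)}(x)-f^{(m)}(y)|\le B|x-y|^\alpha\},\qquad0\le\alpha<1.
$$
Put $l=m+\alpha$, and let $Tf=f^{(k)}$ for an integer $0\le k<l$. The interval $[a,b]$ is bounded, and $w$ is continuous and not identically zero. Nothing is assumed about the tails of $f$.

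Fan (1989, Theorem 4) proved that $R_n\ge cn^{-(l-k)/(2l+2\beta+1)}$ when the characteristic function of the error satisfies $|\phi_\varepsilon^{(j)}(t)|=O(|t|^{-\beta-j})$ for $j=0,1,2$. Lepski and Willer (2017) obtained lower bounds for much more general smoothness classes, also under conditions on $\phi_\varepsilon$ and its derivatives. Errors for which $\phi_\varepsilon$ has zeros have been studied under pointwise or $L_2$ loss by Hall and Meister (2007), Meister (2008), Belomestny and Goldenshluger (2021), and Goldenshluger and Kim (2021).

### 4.2 Lower and upper bounds for deconvolution

**Theorem 4.** *In this setting, for every error distribution, every $1<p<\infty$ and every $n\ge3$,*
$$
\Delta(n)/120\le R_n\le C(\log n)^2\Delta(n).
$$
*For $p=1$ the same holds with $(\log n)^3$. The constant $C$ does not depend on the error distribution.*

**Proof.** The law of $Y$ has a Lebesgue density that is affine in $f$. On each unit interval, $f$ differs from its Taylor polynomial of degree $m$ by at most $B$. Since $\int f=1$, that polynomial has bounded $L_1$ norm on the interval, and hence bounded coefficients. So $f,\dots,f^{(m)}$ are uniformly bounded over the class. The classical entropy bound for Hölder balls on a bounded interval gives
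$$
\eta_j\le C2^{-j(l-k)}. \tag{4.1}
$$
Apply Corollary 1. None of the quantities that determine its constant involves the error law. ∎

Theorem 2 also yields explicit rates without the construction of an estimator. Let $\varepsilon$ be the sum of $\beta\ge2$ independent uniform variables on $[0,1]$. Then $|\phi_\varepsilon(t)|=O(|t|^{-\beta})$, but Fan's derivative conditions fail. Put
$$
\Gamma=2\beta(l+1)+1,\qquad p_*=\frac{\Gamma}{2(\beta-1)(l-k)}>1.
$$

**Theorem 5.** *For this error distribution and $1\le p<p_*$,*
$$
R_n\asymp n^{-(l-k)/\Gamma}.
$$
*For $p_*\le p<\infty$ and all large $n$,*
$$
c\,n^{-\frac{l-k+1/p}{\Gamma+2\beta-2}}\le R_n\le C(\log n)^C\,n^{-\frac{l-k+1/p}{\Gamma+2\beta-2}}.
$$

**Remark 4.1.** In Fan's setting the exponent is the same for all finite $p$. Here it is not. For $l=2$, $k=0$ and two errors with $\beta=2$, the exponents of $1/n$ are as follows.

| error distribution | $1\le p<13/4$ | $13/4\le p<\infty$ |
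|---|---|---|
| double exponential (Fan) | $2/9$ | $2/9$ |
| triangular (Theorem 5) | $2/13$ | $(2+1/p)/15$ |

## 5 Proofs

We use the following count twice. For $\lambda\ge2$,
$$
\#\Big\{z\in\mathbb Z^d:\sum_i\log(1+|z_i|)\le s\Big\}\le e^{\lambda s}\Big(\sum_{t\in\mathbb Z}(1+|t|)^{-\lambda}\Big)^d\le\exp(\lambda s+6d\,2^{-\lambda}). \tag{5.1}
$$

**Proof of Corollary 1.** We may assume $\eta_0>0$. If $f_0=(f_1+f_2)/2$, then (2.3) gives $K(P_{f_i},P_{f_0})\le A\log2$ for $i=1,2$. So $\Delta_0(1/A)=\eta_0$, and (2.5) gives
$$
\Delta(n)\ge\eta_0/(An). \tag{5.2}
$$
Choose $J=O(\log n)$ with $\eta_J\le\eta_0/(An)$. Then $S\le(1+(J+1)^2)\Delta(n)$, which proves (2.11).

For $p=1$, normalize so that $\int w=1$ and $|Tf-Tf'|\le1$. Let $p'=1+1/\log n$. Then $\|u\|_1\le\|u\|_{p'}$ for all $u$, and $\|u\|_{p'}\le\|u\|_1^{1/p'}$ for differences of targets.

So the $L_{p'}$ version of $\Delta(n)$ is at most $\Delta(n)^{1/p'}$, which is at most $C\Delta(n)$ by (5.2). The $L_{p'}$ version of $\eta_j$ is at most $\eta_j^{1/2}$. Apply Theorem 2 in $L_{p'}$, with $J=O(\log n)$ and $C_{p'}\le C\log n$. ∎

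**Proof of Remark 2.1.** All densities in the class lie between $1/2$ and $3/2$. To approximate $\theta$ within $\epsilon$ in $\ell_2$, discard the coordinates with $\log(i+2)>\epsilon^{-4}$ or $|\theta_i|\le\epsilon^2$. At most $\epsilon^{-2}$ coordinates remain, so the entropy is $O(\epsilon^{-6})$.

Take $f_i=1+c(\log M)^{-1/4}e_i$ for $i\le M$, with $\log M\asymp n^{2/3}$. Theorem 1, with $d=1$ and $Q$ uniform, gives $R_n\ge cn^{-1/6}$.

Now let $v_1,\dots,v_d$ be the edges of a cube as in the remark, so that $\|v_i\|\le Cn^{-1/2}$. Every sum $\sum_i\pm v_i$ is a difference of two vertices, so its coefficient sequence has $\ell_1$ norm at most $1/2$. Let $s_1,s_2,\dots$ be independent random signs. Khintchine's inequality gives
$$
\sum_i\|v_i\|\le C\,E\sum_i\Big|\sum_js_j\langle v_i,e_j\rangle\Big|\le C.
$$
By his (2.12), Fan's bound on the squared risk is at most $\int\max_iv_i^2\le\sum_i\|v_i\|^2\le Cn^{-1/2}$. ∎

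**Proof of Remark 2.2.** Truncation after $d$ terms changes $Tf$ by at most $d^{-1/2}$, so the entropy is polynomial. Apply Theorem 1 with the seminorms $|\langle u,e_i\rangle|$ and with $\theta_i\in\{0,cn^{-1/2}\}$ for $i\le\sqrt n$. This gives $R_n^2\ge c(\log n)/n$.

It remains to show that $\Delta_j(n)\le Cn^{-1/2}$ for all $j$. Suppose that $K(P_f,P_{f_0})\le2^j/n$, and let $x=\sqrt n(\theta-\theta^0)$, where $\theta^0$ is the coefficient sequence of $f_0$. Then $\sum_ix_i^2\le C2^j$.

Let $d=\lfloor c_12^j\rfloor$. Discard $x_i$ for $i>d$. For $i\le d$, round $x_i$ towards zero to $z_i\sqrt{i/d}$ with $z_i\in\mathbb Z$. The squared error in $Tf$ is at most $(1+C/c_1)/n$.

By concavity of the logarithm, $\sum_i\log(1+|z_i|)\le Cd\log(e/c_1)$. For small $c_1$, (5.1) with $\lambda=2$ shows that fewer than $M_j$ vectors $z$ occur. Among any $M_j$ such densities, two therefore share the same $z$, and their targets are within $Cn^{-1/2}$. ∎

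For Theorem 5, let $b_\beta$ be the error density and let $\nabla u(x)=u(x)-u(x-1)$. Then $(u*b_\beta)^{(\beta)}=\nabla^\beta u$.

Take compactly supported orthonormal wavelets of class $C^{\max(\beta,k)}$, with vanishing moments up to order $m$ (Daubechies (1992)). For $h=1,\frac12,\frac14,\dots$, write
$$
v_{h,z}=h^{-1}\int v(x)\psi(x/h-z)\,dx,
$$
where $z$ runs over the $O(1/h)$ integers whose wavelets meet $[a,b]$. The coefficients of the scaling function are included in level $h=1$ and treated in the same way.

**Lemma 2.** *Let $q=2\beta/(2\beta-1)$. Let $f,f_0\in\mathcal F_{m,\alpha,B}$ satisfy $K(P_f,P_{f_0})\le\rho^{2\beta}$, and put $v=f-f_0$. Then $|v_{h,z}|\le Ch^l$, and*
$$
h\,\#\{z:|v_{h,z}|\ge\delta\}\le C\Big(\frac{\rho}{h\delta}\Big)^q\qquad\text{for all }\delta>0. \tag{5.3}
$$

**Proof.** The first claim follows from Taylor's formula and the vanishing moments, and from boundedness when $h=1$.

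For $t\in\mathbb Z$, let $y(t)$ be the vector of level-$h$ coefficients of $v(\cdot+t)$. Write $|y|_s=(h\sum_z|y_z|^s)^{1/s}$. Since $\int|v|\le2$, we have $\sum_t|y(t)|_1\le C$.

Let $g=f*b_\beta$ and $g_0=f_0*b_\beta$. Integrating by parts $\beta$ times gives
$$
|\nabla^\beta y(t)|_2\le Ch^{-\beta}\|g-g_0\|_{L_2(I+t)}
$$
for a fixed bounded interval $I$. Since $b_\beta$ is bounded and has compact support, $\sum_t\sup_{I+t}(g+g_0)\le C$. Also $(g-g_0)^2\le2(g+g_0)(\sqrt g-\sqrt{g_0})^2$ and $\int(\sqrt g-\sqrt{g_0})^2\le\rho^{2\beta}$. The Cauchy–Schwarz inequality therefore gives
$$
\sum_t|\nabla^\beta y(t)|_2\le C\sigma,\qquad\text{where }\sigma=(\rho/h)^\beta.
$$

For an integer $N\ge1$, let $\mathsf My(t)=N^{-1}\sum_{i=0}^{N-1}y(t-i)$. Then $1-\mathsf M=\mathsf L\nabla$, where the filter $\mathsf L$ has at most $N$ nonzero coefficients, all in $[0,1]$. Hence
$$
y=\mathsf L^\beta\nabla^\beta y+\{1-(1-\mathsf M)^\beta\}y.
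$$
The coefficients of $\mathsf L^\beta$ are at most $N^{\beta-1}$. Those of the filter in braces are at most $2^\beta/N$ in absolute value. So $y(0)=y'+y''$, with $|y'|_2\le CN^{\beta-1}\sigma$ and $|y''|_1\le C/N$. The left side of (5.3) is therefore at most
$$
C\Big(\frac{N^{2\beta-2}\sigma^2}{\delta^2}+\frac1{N\delta}\Big).
$$
If $\delta\ge\sigma^2$, take $N=\lceil(\delta/\sigma^2)^{1/(2\beta-1)}\rceil$. This gives the bound $C\delta^{-1}(\sigma^2/\delta)^{1/(2\beta-1)}$, which is (5.3). If $\delta<\sigma^2$, the same bound follows from $|y(0)|_1\le C$. ∎

**Proof of Theorem 5.** *Upper bounds.* Let $p_0=(l+1)q/(l-k)$, so that $q<p_0<p_*$. By Hölder's inequality it is enough to treat $p>p_0$.

Fix $j$ with $2^j\le n^{1/\Gamma}$, and fix a centre $f_0$. Put $\rho^{2\beta}=2^j/n$, and consider the functions $v=f-f_0$ with $K(P_f,P_{f_0})\le\rho^{2\beta}$. For $\mu\in(0,1]$, to be chosen below, define $H$ and $\delta_h$ by
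$$
H^{l+1}=\rho\mu^{-1/q},\qquad\delta_h=H^{l+1}/h.
$$
Then (5.3) becomes
$$
h\,\#\{z:|v_{h,z}|\ge t\delta_h\}\le C\mu t^{-q}. \tag{5.4}
$$
At levels $h\ge H$, round each coefficient towards zero to an integer multiple of $\delta_h$. At levels $h<H$, replace each coefficient by zero.

If the residuals at level $h$ are bounded by $u$, then by (5.4), $h$ times the sum of their absolute $p$th powers is at most $C\mu\delta_h^qu^{p-q}$. We may take $u=\delta_h$ for $h\ge H$, and $u=Ch^l$ for $h<H$. So level $h$ contributes to the $L_p$ error in $v^{(k)}$ at most
$$
C\mu^{1/p}H^{l-k}\times\begin{cases}(H/h)^{k+1},&h\ge H,\\ (h/H)^{\,l-k-(l+1)q/p},&h<H.\end{cases}
$$
Both exponents are positive, so the total error is at most $C\mu^{1/p}H^{l-k}$.

By (5.4), the integers $n_z$ obtained at level $h$ satisfy $\sum_z\log(1+|n_z|)\le C\mu/h$. Apply (5.1) with $2^\lambda=4/\mu$, and sum over $h\ge H$. The logarithm of the number of possible approximations is at most $C\mu\Lambda/H$, where $\Lambda=\log(e/\mu)$.

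As $\mu$ runs over $(0,1]$, the quantity $\mu\Lambda/H$ increases continuously from $0$ to $(n/2^j)^{1/(\Gamma-1)}$, which is at least $2^j$. So we can choose $\mu$ with $\mu\Lambda/H=c_12^j$, where $c_1\le1$ is small enough that there are fewer than $M_j$ approximations. Among any $M_j$ functions $v$, two then share an approximation. Hence $\Delta_j(n)\le C\mu^{1/p}H^{l-k}$.

Since $2^j/n=H^{\Gamma-1}\mu^{2\beta-1}$, this choice gives $H^\Gamma=\Lambda/(c_1n\mu^{2\beta-2})$. It follows that
$$
\Delta_j(n)\le C(\Lambda/n)^{(l-k)/\Gamma}\mu^{1/p-1/p_*},\qquad
2^j\asymp n^{1/\Gamma}\mu^{1+(2\beta-2)/\Gamma}\Lambda^{1-1/\Gamma}. \tag{5.5}
$$

Suppose that $p<p_*$. The second relation in (5.5) gives $\mu^2\le C2^jn^{-1/\Gamma}$. The first then gives
$$
\Delta_j(n)\le Cn^{-(l-k)/\Gamma}(2^jn^{-1/\Gamma})^{c}.
$$
For $2^j>n^{1/\Gamma}$, use $\Delta_j\le\eta_j$ and (4.1). Both parts of the series in (1.2) are bounded by geometric series, so $R_n\le Cn^{-(l-k)/\Gamma}$.

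Suppose that $p\ge p_*$. Since $2^j\ge1$, the second relation in (5.5) gives $\Lambda\le C\log n$ and $\mu\ge cn^{-1/(\Gamma+2\beta-2)}/\log n$. The first then gives
$$
\Delta_j(n)\le C(\log n)^Cn^{-(l-k+1/p)/(\Gamma+2\beta-2)}.
$$
By (4.1), this holds also for $2^j>n^{1/\Gamma}$. Apply Theorem 4.

*Lower bounds.* We use periodic perturbations with a slowly varying amplitude, a device familiar from the papers on zeros of $\phi_\varepsilon$ cited in Section 4.1.

Fix a subinterval of $[a,b]$, of length at most $1$, on which $w$ is bounded away from zero. Place $d$ disjoint cells $[x_i,x_i+h)$ in it. Choose the following functions:

- a nonzero $\Psi\in C_c^\infty(0,1)$;
- $\omega\in C_c^\infty(0,1)$ with $\omega\ge|\Psi^{(\beta)}|$;
- a nonnegative $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$.

Let $N=\lceil1/(dh^{l+1})\rceil$, and let $G_N$ be the normal density with mean $a$ and variance $N^2$. For $\theta\in\{0,1\}^d$, put
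$$
f_\theta(x)=(1-s)G_N(x)+c_2h^l\sum_{i=1}^d\sum_{t\in\mathbb Z}\zeta(t/N)\,\big(\omega+\theta_i\Psi^{(\beta)}\big)\Big(\frac{x-x_i-t}{h}\Big),
$$
where $s$ is the integral of the second term. This integral does not depend on $\theta$, and $s\le1/2$ for small $c_2$. The bumps are nonnegative and have disjoint supports. So $f_\theta\in\mathcal F_{m,\alpha,B}$ when $c_2$ and $h$ are small.

Changing $\theta_i$ from $0$ to $1$ changes the density of $Y$ by
$$
c_2h^{l+\beta}\sum_t\big(\nabla^\beta\zeta(\cdot/N)\big)(t)\,\Psi\Big(\frac{x-x_i-t}{h}\Big).
$$
This function is $O(h^{l+\beta}N^{-\beta})$. It is supported on a set of measure $O(Nh)$, on which every $f_\theta*b_\beta$ is at least $c/N$. So each edge of the cube has $\chi^2$-distance at most
$$
Ch^{2l+2\beta+1}N^{2-2\beta}\le Ch^\Gamma(dh)^{2\beta-2}.
$$
On the $i$th cell, the two targets are at least $ch^{l-k+1/p}$ apart. Theorem 1 therefore gives $R_n\ge ch^{l-k}(dh)^{1/p}$ whenever $h^\Gamma(dh)^{2\beta-2}\le c/n$.

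Taking $d\asymp1/h$ and $h\asymp n^{-1/\Gamma}$ gives the first lower bound. Taking $d=1$ and $h\asymp n^{-1/(\Gamma+2\beta-2)}$ gives the second. ∎
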